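# Response Incentives under a Fairness Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that is required not to respond to one variable, such as race, may acquire an incentive to respond to another, such as gender. We determine exactly when this can happen. For every single-decision causal influence diagram and every protected set, we give sound and complete graphical criteria for materiality and response incentives under the constraint. The criteria take linear time to check, and reduce to the known ones when nothing is protected. They show that d-separation is unsound for constrained agents: the best fair policy may need an observation that adds no information about utility, and the graph can never bound the cost of giving it up below almost all of the attainable utility. We then return to unconstrained agents. We characterise the sets that can have a response incentive while none of their proper subsets do, and all the patterns of response incentives that can occur among observed root attributes.

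## 1 Introduction

A designer who finds an unwanted incentive will want to do something about it. Carey et al. [1], extending Everitt et al. [2], say that a variable has a *response incentive* if it influences the decision under every optimal policy. They give a complete graphical criterion for this, and connect it to counterfactual unfairness [3]. Their remedy is to take observations away from the agent.

Another remedy is to keep the observations and choose the best policy that does not respond to the protected attribute. This can preserve more utility, since the agent may be able to correct for the attribute's influence. But the constrained agent is solving a new problem, with incentives of its own. We therefore ask:

- Which observations can the constrained agent need, and which variables can it be forced to respond to?
- When can a set of attributes have a response incentive, although each can be ignored at no cost?

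It is tempting to apply the existing criterion in the world where the protected attribute is set by intervention. As the example below shows, this can certify as safe a variable that every best fair policy responds to.

**Overview of contributions.** After some setup (Section 2), we identify the observations that can be material under a constraint (Section 3). We then give the criterion for response incentives, and carry both criteria over to the distributional definition of counterfactual fairness (Section 4). Section 5 answers the second question. We end with related work (Section 6) and a discussion (Section 7). All proofs are in the appendix.

**Running example.**

**Example 1 (Grade prediction).** A university makes a prediction $D$ from a student's race $A$, gender $W$, school courses $C$, marks $M$ and personal statement $J$. It does not observe the student's interest $S$ or ability $H$. Apart from the five information links, the graph is

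$$A\to C\leftarrow S\to J\leftarrow W,\qquad C\to M\leftarrow H\to U\leftarrow D .$$

Courses and marks d-separate the statement and gender from ability, whether or not we intervene on race. By the criterion of [1], gender never has a response incentive.

Now let $A,W,S,H^0,H^1$ be independent fair bits, where $H=(H^0,H^1)$ is ability in two subjects. Students with $A=0$ take only subject $S$, and students with $A=1$ take both. The marks reveal ability in the subjects taken. The statement reveals $S$ if $W=0$, and is silent if $W=1$. The utility is $-(D-H^0-H^1)^2$, with $D\in\{0,\frac12,1,\frac32,2\}$.

Suppose that the prediction must not respond to race.

- When $W=0$, it must equal its value at $A=0$, so it is a function of $(S,H^S)$. The best choice is $H^S+\frac12$.
- When $W=1$, its value at $A=1$ cannot depend on $S$, which is then unobservable. Comparison with $A=0$ shows that this value is a function of $H^0$ alone, and also of $H^1$ alone. So it is constant, and the best choice is $1$.

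Under the best policy that is fair with respect to race, changing any student's gender therefore changes their prediction. The statement adds nothing about ability. It is useful because it tells the agent which marks it would still have seen had race been different.

## 2 Setup

We use the framework of [1]. A single-decision *causal influence diagram* (CID) $\mathcal G$ is a DAG with a decision node $D$, childless utility nodes, and structure nodes. The parents $\mathbf O$ of $D$ are its *observations*. Directed paths may have length zero, so each node is its own ancestor and descendant.

A *model* for $\mathcal G$ is a compatible structural causal influence model. It gives every node $V$ a domain and an exogenous variable $\mathcal E^V$. It gives every $V\ne D$ a structural function of its parents and $\mathcal E^V$, which need not use all of its arguments. Domains are finite. The exogenous variables are independent, and each joint setting $\boldsymbol\varepsilon$ has positive probability.

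A *policy* $\pi$ is a structural function for $D$. It *reads* an observation if it depends on that argument. It is *optimal* if it maximises $\mathbb E_\pi[\mathcal U]$, where $\mathcal U$ is the sum of the utility nodes. A CID *admits* a property if one of its models has that property. Subscripts denote interventions, and superscripts are indices.

Let $\mathbf N$ be the set of structure nodes that do not descend from $D$. Only these can affect the decision, so all the sets $\mathbf A,\mathbf W$ below are subsets of $\mathbf N$.

**Definition 1 (Response incentive [1]).** A policy *responds* to $\mathbf W$ if $D_g(\boldsymbol\varepsilon)\ne D(\boldsymbol\varepsilon)$ for some $\boldsymbol\varepsilon$ and some soft intervention $g$, that is, some replacement of the structural functions of $\mathbf W$. Otherwise we say that it *ignores* $\mathbf W$. The set $\mathbf W$ has a *response incentive* if every optimal policy responds to it.

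A policy may ignore a variable and still read it, for instance in order to cancel its effect on another observation.

**Definition 2 (Constrained optimality).** Given a *protected set* $\mathbf A$, a policy is *$\mathbf A$-optimal* if it maximises expected utility among the policies that ignore $\mathbf A$.

Such a policy exists, because constant policies ignore everything. Protected nodes may be observed or latent, and may have parents.

## 3 Materiality under a constraint

We first ask which observations the constrained agent cannot do without.

**Definition 3 (Constrained materiality).** An observation is *material under $\mathbf A$* if every $\mathbf A$-optimal policy reads it.

The criterion uses the following terms.

- An observation is *stable* if it is not a descendant of $\mathbf A$.
- The *cut graph* $\mathcal G^{\mathbf A}$ is obtained by deleting the edges into $\mathbf A$, and then keeping only the ancestors of $\mathbf O$ in the resulting graph.
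- The *cells* are the connected components that remain when the edges out of $\mathbf O$ are deleted from $\mathcal G^{\mathbf A}$.
- The *targets* $\mathbf T$ are the nodes of $\mathbf N$ that have a child, other than $D$, on a directed path from $D$ to a utility node.
- A *seed* is a node of $\mathcal G^{\mathbf A}$, outside $\mathbf A$, with a directed path in $\mathcal G$ to a target on which no node after the first is a stable observation.

**Definition 4 ($\mathbf A$-requisite observation).** Mark every seed, and then apply the following rule until nothing changes.

> If a marked node is not a stable observation, its cell is *live*. Mark all members of that cell, and all of their parents in $\mathcal G^{\mathbf A}$.

The marked observations are *$\mathbf A$-requisite*, and form the set $\mathbf R^{\mathbf A}$.

Each cell needs to be processed only once, so $\mathbf R^{\mathbf A}$ can be found in time linear in the size of $\mathcal G$.

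**Theorem 1 (Constrained materiality criterion).** A single-decision CID admits materiality of an observation $O$ under $\mathbf A$ if and only if $O\in\mathbf R^{\mathbf A}$. Moreover, every model has an $\mathbf A$-optimal policy that reads only $\mathbf R^{\mathbf A}$.

When $\mathbf A$ is empty, every observation is stable, and we recover the usual requisite observations. In general, the marking passes backwards through any observation that $\mathbf A$ can influence, and it may do so arbitrarily many times.

The usual soundness argument holds the non-requisite inputs of an optimal policy fixed. Here that could destroy a cancellation on which fairness depends. We instead fix the exogenous variables behind those inputs, and let the policy simulate them. For completeness, we nest the mechanism of Example 1: each live cell tells the agent which part of another cell's information it is allowed to use.

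In Example 1, take $\mathbf A=\{A\}$. The only seed is ability, so the cell $\{H,M\}$ is live and its parent $C$ is marked. Since $C$ descends from race, the cell $\{S,C,J\}$ is live too, and its parents $A$ and $W$ are marked. All five observations are $\mathbf A$-requisite, whereas only $C$ and $M$ are requisite without the constraint.

## 4 Response incentives under a constraint

We now consider all variables that may influence the constrained decision, including latent ones.

**Definition 5 (Constrained response incentive).** A set $\mathbf W$ has a *response incentive under $\mathbf A$* if every $\mathbf A$-optimal policy responds to it.

Say that $\mathbf W$ is *exposed under $\mathbf A$* if $\mathcal G$ has a directed path from $\mathbf W$ to $\mathbf R^{\mathbf A}$ that contains no node of $\mathbf A$.

**Theorem 2 (Constrained response incentive criterion).** A single-decision CID admits a response incentive on $\mathbf W$ under $\mathbf A$ if and only if $\mathbf W$ is exposed under $\mathbf A$. More precisely:

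1. If $\mathbf W$ is not exposed, then every model has an $\mathbf A$-optimal policy that ignores $\mathbf A\cup\mathbf W$.
2. If $\mathbf W$ is exposed, then for each $n\ge3$ there is a model with $\mathcal U\in\{0,1\}$ in which some policy that ignores $\mathbf A$ always earns $1$, while every policy that ignores $\mathbf A$ and ignores $\mathbf W$ has expected utility at most $2/n$.

So the graph leaves only two possibilities. Either protecting $\mathbf W$ in addition to $\mathbf A$ is always free, or it can cost nearly everything, even in a model where protecting $\mathbf A$ is free. Taking $\mathbf A=\emptyset$ recovers the response incentive criterion of [1].

In Example 1, gender is exposed under $\{A\}$. The criterion also suggests a repair: if the statement is withheld, gender is no longer exposed. And if race affected the marks instead of the choice of courses, no repair would be needed, since $C$ would be stable and the marking would stop there.

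**Counterfactual fairness.** Treating $\mathbf A$ as a single attribute, a policy is *counterfactually fair* [3] if

$$\Pr(D_{\mathbf a'}=d\mid \mathbf o,\mathbf a)=\Pr(D=d\mid\mathbf o,\mathbf a)$$

for all $d,\mathbf a'$ and all $\mathbf o,\mathbf a$ with $\Pr(\mathbf o,\mathbf a)>0$. For randomised policies, this is weaker than ignoring $\mathbf A$. Call a model *positive* if each protected node can take each of its values, whatever the values of its parents.

**Theorem 3 (Criteria for counterfactually fair agents).** Among positive models, the criteria of Theorems 1 and 2 remain sound and complete when the agent maximises over counterfactually fair policies.

## 5 Joint response incentives

The constrained criterion also tells us about unconstrained agents. By the criterion of [1], a CID admits a response incentive on a set exactly when it admits one on some member. This does not tell us whether the incentive can belong to the set alone. An audit might find an optimal policy that ignores race, and another that ignores gender, although none ignores the pair.

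**Theorem 4 (Joint incentive criterion).** Let $\mathbf A^1,\dots,\mathbf A^m\subseteq\mathbf W$, with $m\geq1$. A single-decision CID has a model with a response incentive on $\mathbf W$, and on none of the $\mathbf A^j$, if and only if $\mathbf W$ is exposed under every $\mathbf A^j$.

Call a nonempty set $\mathbf W$ *irreducible* if $\{W\}$ is exposed under $\mathbf W\setminus\{W\}$ for every $W\in\mathbf W$. Response incentives pass to supersets, so Theorem 4 has the following consequence.

**Corollary 1.** A single-decision CID admits $\mathbf W$ as a minimal set with a response incentive if and only if $\mathbf W$ is irreducible.

Demographic attributes are often modelled as observed nodes without parents. For these we can describe every possible outcome of an audit.

**Theorem 5 (Patterns of response incentives).** Let $\mathbf X$ be a set of observed roots, and $\mathcal W$ a family of subsets of $\mathbf X$. There is a model in which $\mathcal W$ consists of exactly the subsets of $\mathbf X$ with a response incentive if and only if $\mathcal W$ is closed under supersets within $\mathbf X$ and all of its minimal members are irreducible.

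In Example 1, the irreducible subsets of $\{A,W\}$ are $\{A\}$ and $\{A,W\}$. Exactly three patterns can occur: no incentive, incentives on race and on the pair, or an incentive on the pair alone. A variable that never has a response incentive can thus be an indispensable member of a set that does.

## 6 Related work

**Incentive criteria.** The closest work is [1, 2], which treats $\mathbf A=\emptyset$ using the requisite observations of [4, 5]. Later criteria address multiple decisions [6, 7] and introduced unfairness [8]. In all of these, the policy is restricted only by what it observes. Our marking procedure is in the spirit of Bayes-ball [9], and our cells correspond to the c-components of Tian and Pearl [10]. The relays in Appendix A.3 adapt the parity construction of [1, 2]. Random strings indexed by other variables also appear in the completeness proof of [6].

**Counterfactually fair policies.** Kusner et al. [3] observe that any function of the non-descendants of the protected attribute is fair. Ignoring a set is the counterfactual invariance of Veitch et al. [11]. Nilforoshan et al. [12] compute optimal fair policies in a given model, and show that these may be forced to be constant. The averaging step in our proof of Theorem 3 is a version of their Markov chain argument. Fawkes and Evans [13] show that, in almost all discrete models, invariant functions use only non-descendants. These works do not characterise which inputs an optimal fair policy can need across the models of a graph.

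**Side effects of fairness constraints.** Lipton et al. [14] show that parity constraints can lead a classifier to use irrelevant features. Kearns et al. [15] show that statistical fairness for separate attributes need not extend to their combinations. Our results give exact graphical conditions for the counterfactual counterparts of these effects.

## 7 Discussion and conclusion

We have given complete criteria for materiality and response incentives when an agent must ignore an arbitrary set of variables, and have used them to characterise joint response incentives. For a designer, the lesson is that an incentive analysis must be repeated after a fairness constraint is added. An observation that the protected attribute can influence no longer screens off its causes.

As with other graphical criteria, a positive verdict concerns some model of the graph. By [13], exact correction for a protected attribute requires special structure in a discrete model. Our criteria are the appropriate ones when such structure cannot be excluded, as is the case whenever a method relies on it to correct its inputs.

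We have considered one decision and exact constraints. Criteria for approximate constraints and for multiple decisions remain open. So does the extension of Theorem 5 to attributes that are latent or have parents.

## A Proofs

### A.1 Preliminaries

**Lemma 1.**

(a) A policy ignores $\mathbf W$ if and only if, for each $\boldsymbol\varepsilon$, the value $D_{\mathbf w}(\boldsymbol\varepsilon)$ is the same for all $\mathbf w$. In that case it ignores every subset of $\mathbf W$, and $D$ does not depend on the exogenous variables of $\mathbf W$.

(b) There is a function $q$ such that $\mathbb E_\pi[\mathcal U]-\mathbb E_\pi[q(D,\mathbf T)]$ does not depend on $\pi$.

(c) Some $\mathbf A$-optimal policy is deterministic.

*Proof.* (a) At a given $\boldsymbol\varepsilon$, a soft intervention $g$ has the same effect as the hard intervention $\mathbf w=\mathbf W_g(\boldsymbol\varepsilon)$. This includes those $g$ that leave some or all of the functions unchanged. Also, $D_{\mathbf w}$ does not involve the exogenous variables of $\mathbf W$.

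(b) Utility nodes that do not descend from $D$ are unaffected by $\pi$. The others are functions of $D$, $\mathbf T$, and the exogenous variables of proper descendants of $D$. These exogenous variables are independent of $(D,\mathbf T)$, and averaging over them gives $q$.

(c) Fix $\mathcal E^D$ at its best value in an $\mathbf A$-optimal policy. ∎

### A.2 An $\mathbf A$-optimal policy that reads only $\mathbf R^{\mathbf A}$

**Lemma 2.** Every model has an $\mathbf A$-optimal policy that reads only $\mathbf R^{\mathbf A}$.

*Proof.* Let $\mathbf L$ be the union of the live cells, $\mathbf F$ the union of the other cells, and $\mathbf B$ the set of marked stable observations. The definitions give two facts about parents in $\mathcal G^{\mathbf A}$.

- (F1) Every parent of a node of $\mathbf L$ lies in $\mathbf L\cup\mathbf B$.
- (F2) Every parent of a node of $\mathbf F$ lies in $\mathbf F$ or is an observation in $\mathbf L$.

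Write a setting of the exogenous variables of $\mathbf N$ as $\boldsymbol\varepsilon=(\eta,\zeta)$, where $\eta$ belongs to the nodes of $\mathbf F\setminus\mathbf A$ and $\zeta$ to the rest. Fix a value $\mathbf b$ of $\mathbf B$ with positive probability.

*Step 1: the event $\mathbf B=\mathbf b$ is the product of a set of values of $\eta$ and a set of values of $\zeta$.*

The event holds exactly when, for each $B\in\mathbf B$, the structural function of $B$ returns its value in $\mathbf b$ when its parents are evaluated under $\mathrm{do}(\mathbf b)$. The condition for $B$ involves only the exogenous variables of nodes with a directed path to $B$ that meets $\mathbf B$ only at its end.

As $B$ is stable, such a path contains no descendant of $\mathbf A$. It therefore lies in $\mathcal G^{\mathbf A}$, and all of its observations are stable. Follow it backwards from $B$. If $B\in\mathbf L$, it stays in $\mathbf L$ by (F1). If $B\in\mathbf F$, it stays in $\mathbf F\setminus\mathbf A$ by (F2), since a stable observation in $\mathbf L$ belongs to $\mathbf B$. So each condition involves only $\zeta$ or only $\eta$.

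*Step 2: on this event, $\mathbf T$ is a function of $\zeta$.*

On the event we have $\mathbf T=\mathbf T_{\mathbf b}$. This involves only the exogenous variables of nodes $V$ with a directed path to $\mathbf T$ that avoids $\mathbf B$. Such a path has no stable observation, because the last one would be a seed, and so would be in $\mathbf B$. If $V$ were in $\mathbf F\setminus\mathbf A$, it would thus be a seed that is not a stable observation. Its cell would be live, a contradiction.

*Step 3: fixing $\eta$.*

Let $\pi$ be a deterministic $\mathbf A$-optimal policy, and let $\phi(\eta,\zeta)$ be its decision. Then

$$\phi(\eta,\zeta)=\pi(\mathbf O_{\mathbf a}(\eta,\zeta))\quad\text{for every }\mathbf a. \tag{1}$$

By Step 1, $\eta$ and $\zeta$ are independent given $\mathbf b$. By Step 2 and averaging, some value $\eta^{\mathbf b}$ in the first factor of the product satisfies

$$\mathbb E\big[q(\phi(\eta^{\mathbf b},\zeta),\mathbf T)\mid\mathbf b\big]\ \ge\ \mathbb E\big[q(\phi(\eta,\zeta),\mathbf T)\mid\mathbf b\big]. \tag{2}$$

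*Step 4: the new policy.*

Fix any value $\mathbf a^0$ of $\mathbf A\cap\mathbf F$. The policy $\tilde\pi$ reads the value $\mathbf b$ of $\mathbf B$ and the observations in $\mathbf L$, all of which are $\mathbf A$-requisite. It sets $\mathbf A\cap\mathbf F$ to $\mathbf a^0$, and computes the rest of $\mathbf F$ from the structural functions, using $\eta^{\mathbf b}$. This is possible by (F2). It then applies $\pi$ to the actual observations in $\mathbf L$ and the computed observations in $\mathbf F$. If $\mathbf b$ has probability zero, it takes a fixed decision.

Consider any $\mathbf a$ and $(\eta,\zeta)$, and put $\mathbf b=\mathbf B(\eta,\zeta)$. Let $\mathbf a'$ agree with $\mathbf a^0$ on $\mathbf A\cap\mathbf F$, and with $\mathbf a$ elsewhere. Stability and Step 1 give

$$\mathbf B_{\mathbf a}(\eta,\zeta)=\mathbf b=\mathbf B_{\mathbf a'}(\eta^{\mathbf b},\zeta).$$

These two worlds also have the same exogenous values and interventions on $\mathbf L$. By (F1) and induction in topological order, they agree on $\mathbf L$. Hence, on input $\mathbf O_{\mathbf a}(\eta,\zeta)$, the policy $\tilde\pi$ computes $\mathbf F_{\mathbf a'}(\eta^{\mathbf b},\zeta)$. By (1), it returns

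$$\pi(\mathbf O_{\mathbf a'}(\eta^{\mathbf b},\zeta))=\phi(\eta^{\mathbf b},\zeta).$$

This does not depend on $\mathbf a$, so $\tilde\pi$ ignores $\mathbf A$. By (2) and Lemma 1(b), it is $\mathbf A$-optimal. ∎

### A.3 The completeness construction

**Lemma 3.** Let $O\in\mathbf R^{\mathbf A}$ and $n\ge3$. Optionally, let a directed path from a node $W$ to $O$ be given that contains no node of $\mathbf A$. There is a model with $\mathcal U\in\{0,1\}$ such that:

(i) some policy that ignores $\mathbf A$ always earns $1$;

(ii) a policy that ignores $\mathbf A$ has expected utility at most $2/n$ if it does not read $O$, or if the path is given and it ignores $W$;

(iii) if the path is given, every observed root outside $\mathbf A\cup\{W\}$ has a one-element domain.

*Proof.* We extract a chain from the marking, build a model along it, and then verify the three claims.

**The chain.** There are nodes $V^1,\dots,V^k$ of $\mathcal G^{\mathbf A}$, outside $\mathbf A$, with the following properties. Children are taken in $\mathcal G^{\mathbf A}$.

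- $V^1$ is a seed, and is not a stable observation unless $V^1=O$.
- For $i<k$, the node $V^{i+1}$ is an unstable observation with a child in the cell of $V^i$.
- $O$ lies in the cell of $V^k$ or has a child there.

If $O$ is a seed, take $k=1$ and $V^1=O$. Otherwise, trace back the applications of the marking rule that led to $O$, considering only applications that mark something new. The node that triggers such an application is either a seed or was marked as a parent of a different cell. In the second case it is observed. It is not protected, since an observed protected node is a cell by itself and has no parents in $\mathcal G^{\mathbf A}$.

**The model.** The value of each structure node will be a tuple of coordinates. A *wire* along a directed path is a coordinate that the first node computes and each later node copies. Different wires use different coordinates, so their paths may overlap.

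A node *draws* a random quantity by including it in its exogenous variable. All draws are independent, and they appear as coordinates only where stated. Nodes with no coordinates have one-element domains, and unused utility nodes equal zero.

*Tables.* Let $Q^{k+1}$ be a one-element set, and let $Q^i=Q^{i+1}\times\mathbb Z_n$. The node $V^i$ draws a uniformly random function $h^i:Q^{i+1}\to\mathbb Z_n$. Its graph $\mathrm{gr}(h^i)$ is a subset of $Q^i$. The decision has domain $Q^1$.

*Switches.* There are bits $\sigma^1,\dots,\sigma^k$, each equal to $0$ with probability $1/n$. For $i\ge2$, a protected ancestor of $V^i$ draws $\sigma^i$ and wires it to $V^i$. The node $V^i$ has a coordinate, its *window*, given by

$$\Lambda^i=\begin{cases}\mathrm{gr}(h^i)&\text{if }\sigma^i=1,\\ Q^i&\text{if }\sigma^i=0.\end{cases}$$

*Utility.* Take a path that makes $V^1$ a seed, and extend it through proper descendants of $D$ to a utility node $U$. Let $Z$ be its first node that lies in $\mathbf N$ and descends from $\mathbf A$. A protected ancestor of $Z$ draws $\sigma^1$ and wires it to $Z$. If there is no such node, put $Z=U$ and let $U$ draw $\sigma^1$.

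Wire $h^1$ along the path, except that $Z$ replaces it by a blank when $\sigma^1=0$. Wire the decision to $U$ as well. Set $U=1$ if the resulting table is blank or its graph contains the decision, and $U=0$ otherwise.

*Relays.* For each $i$, take a path within the cell of $V^i$ whose edges all have unobserved tails. It starts at $V^i$. For $i<k$, it ends at a child of $V^{i+1}$. For $i=k$, it ends at $O$ if $O$ is in the cell, and at a child of $O$ otherwise. Neither end is protected.

List the unprotected nodes of this path in order. Protected nodes have no parents in $\mathcal G^{\mathbf A}$. So each consecutive pair in the list has a *holder*: an unobserved node that is equal to, or a parent of, each member of the pair. If $i=k$ and $O$ is outside the cell, append $O$ to the list, and let $O$ itself be the holder of the last pair.

Call the list $Y^0,\dots,Y^m$, so that $Y^0=V^i$. The holder of $(Y^{t-1},Y^t)$ draws a uniformly random *key* $\kappa^t:Q^{i+1}\to\mathbb Z_n$ and stores it as a coordinate. With the conventions $\kappa^0=h^i$ and $\kappa^{m+1}=0$, the node $Y^t$ computes the *share*

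$$\kappa^t-\kappa^{t+1}.$$

The shares sum to $h^i$. For $i<k$, the node $Y^m$ keeps only the restriction of its share to $\Lambda^{i+1}$, which it reads from its parent $V^{i+1}$.

The last share of relay $k$ is the *final share*, and is stored only at $O$. When $O$ is a holder, this is just its key coordinate. Every other share, restricted where stated, is wired to an observation along a directed path in $\mathcal G^{\mathbf A}$.

*Jamming.* If the path from $W$ is given, a wire along it carries a bit that $W$ sets to $0$. Should the bit be $1$, the node $O$ blanks the final share. It also blanks its copy of the table if $O=V^1$. A share computed from a blank key is blank.

**Proof of (i).** Apply any intervention $\mathrm{do}(\mathbf a)$. The jamming bit stays $0$. A protected node can alter a key that it holds, but both users of that key read the same coordinate, so the key still cancels. The wires for the other shares start at unprotected nodes and run in $\mathcal G^{\mathbf A}$, so they avoid $\mathbf A$. Whatever the switches are, $\Lambda^{i+1}\supseteq\mathrm{gr}(h^{i+1})$.

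By summing shares, the agent therefore learns $h^k$, and learns $h^i$ on $\mathrm{gr}(h^{i+1})$ for each $i<k$. Starting from the element $c^{k+1}$ of $Q^{k+1}$, it can compute

$$c^i=\big(c^{i+1},h^i(c^{i+1})\big)\in\mathrm{gr}(h^i),\qquad i=k,\dots,1 .$$

The decision $c^1$ does not depend on $\mathbf a$, and always earns $1$ in the unintervened model.

**Proof of (ii).** Let $\Xi$ consist of the switches, the windows, the wired shares, and the possibly blank table at $Z$, all taken in the unintervened model. An observation that precedes $Z$ on the table's wire is stable, so it can only be $V^1=O$. Keys are held only by unobserved nodes or by $O$. Hence $\Xi$ determines every observed coordinate, except the final share and, if $O=V^1$, the table at $O$.

In either case of (ii), the decision is therefore a function of $\Xi$ and $\mathcal E^D$. This is immediate if the policy does not read $O$. If it ignores $W$, apply the soft intervention under which $W$ acts with jamming bit $1$. The decision is unchanged. Each observed coordinate is unchanged or made constant, and the two exceptional coordinates become blank.

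Let $\mathbf s$ list all shares other than the last of each relay. For fixed tables, the keys correspond bijectively to $\mathbf s$. So $\mathbf s$ is uniform and independent of the tables and switches.

Fix $\mathbf s$ and $\mathcal E^D$. The switches are drawn at protected nodes or at $U$, so by Lemma 1(a) the decision is a function $\delta(h^1,\dots,h^k)$ of the tables alone. On the other hand, for each setting of the switches, $\Xi$ is determined by the following data, and hence so is $\delta$:

$$h^1\ \text{ if }\sigma^1=1;\qquad \Lambda^{i+1}\ \text{ and }\ h^i|_{\Lambda^{i+1}}\ \text{ for }1\le i<k. \tag{3}$$

We show by downward induction that $\delta$ depends on none of the tables. With $\sigma^k=0$, the data (3) do not involve $h^k$, so $\delta$ does not depend on it.

Suppose that $\delta$ does not depend on $h^{i+1}$, and let $c\in Q^{i+1}$. Without changing $\delta$, we may replace $h^{i+1}$ by a function whose graph omits $c$. Now take $\sigma^{i+1}=1$ and $\sigma^i=0$. The data (3) then do not involve $h^i(c)$, so changing this entry does not change $\delta$. Since $c$ and the other entries were arbitrary, $\delta$ does not depend on $h^i$.

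The decision is thus independent of $h^1$, and

$$\mathbb E[\mathcal U]\le\Pr(\sigma^1=0)+\Pr\big(D\in\mathrm{gr}(h^1)\big)=2/n .$$

**Proof of (iii).** An observed root outside $\mathbf A\cup\{W\}$ is stable and forms a cell by itself. It differs from $O$, which descends from $W$. So it is not a $V^i$, a relay node or a holder, and it starts no wire. Being a root, it cannot occur later on a wire. It therefore has no coordinates. ∎

### A.4 Materiality and response incentive criteria

*Proof of Theorem 1.* **Soundness** and the last sentence of the theorem follow from Lemma 2. **Completeness** follows from Lemma 3(i) and (ii), with $n=3$. ∎

*Proof of Theorem 2.*

**Soundness.** Suppose that $\mathbf W$ is not exposed, and take the policy of Lemma 2. Every directed path from $\mathbf W\setminus\mathbf A$ to $\mathbf R^{\mathbf A}$ meets $\mathbf A$. So once $\mathbf A$ is set to $\mathbf a$, setting $\mathbf W\setminus\mathbf A$ to $\mathbf w$ changes nothing that the policy reads. Hence $D_{\mathbf a,\mathbf w}=D_{\mathbf a}=D$, and the policy ignores $\mathbf A\cup\mathbf W$.

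**Completeness.** Apply Lemma 3 to a path that exposes $\mathbf W$, starting at $W\in\mathbf W$. A policy that ignores $\mathbf W$ also ignores $W$. ∎

### A.5 Counterfactual fairness

*Proof of Theorem 3.* We first show that, in a positive model, the two constraints give the same material observations and the same response incentives.

A policy that ignores $\mathbf A$ is counterfactually fair. Conversely, let $\pi$ be counterfactually fair, and put $p(d\mid\mathbf o)=\Pr(\pi(\mathbf o,\mathcal E^D)=d)$. Fairness says that

$$p(d\mid\mathbf o)=\mathbb E\big[p(d\mid\mathbf O_{\mathbf a'})\mid\mathbf o,\mathbf a\big]. \tag{4}$$

Call $\mathbf o$ and $\mathbf o'$ adjacent if $\mathbf o=\mathbf O_{\mathbf a}(\boldsymbol\varepsilon)$ and $\mathbf o'=\mathbf O_{\mathbf a'}(\boldsymbol\varepsilon)$ for some $\boldsymbol\varepsilon,\mathbf a,\mathbf a'$. By positivity, we may change the exogenous values of the protected nodes so that $\mathbf A(\boldsymbol\varepsilon)=\mathbf a$. This affects neither equality. Then (4) is an average over neighbours of $\mathbf o$ that gives $\mathbf o'$ positive weight.

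So if $\mathbf o$ maximises $p(d\mid\cdot)$ on its connected component, every neighbour does too. It follows that $p(d\mid\cdot)$ is constant on components, and that $p(\cdot\mid\mathbf O_{\mathbf a}(\boldsymbol\varepsilon))$ does not depend on $\mathbf a$.

Define $\pi'$ by choosing, for each value of the vector $p(\cdot\mid\mathbf O)$, a decision $d$ that maximises the conditional expectation of $q(d,\mathbf T)$ given that vector. Choose a fixed decision for vectors of probability zero. Then $\pi'$ ignores $\mathbf A$, and is at least as good as $\pi$. Being a function of that vector, it reads only what $\pi$ reads and ignores whatever $\pi$ ignores. This proves the equivalence.

**Soundness** now follows from Theorems 1 and 2.

**Completeness.** Take the model of Lemma 3 with $n=3$. Make it positive by letting each protected node, independently with probability $\gamma>0$, replace its value by a uniformly random one. This changes the expected utility of any policy by at most $\gamma|\mathbf A|$.

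The policy in Lemma 3(i) still ignores $\mathbf A$, by Lemma 1(a). A policy that ignores a set in the new model also ignores it in the old one, whose settings are those in which no replacement occurs. So the strict gap between (i) and (ii) persists for small $\gamma$. ∎

### A.6 Joint response incentives

To run models *side by side*, we give each structure node one component per model, with independent exogenous variables. An intervention within one component is then a soft intervention in the combined model.

*Proof of Theorem 4.*

**Soundness.** Suppose that $\mathbf A^j$ has no response incentive, and that $\mathbf W$ is not exposed under it. Then $\mathbf A^j$-optimal policies are optimal. By Theorem 2, one of them ignores $\mathbf A^j\cup\mathbf W=\mathbf W$.

**Completeness.** For each $j$, take the model of Lemma 3 for a path that exposes $\mathbf W$ under $\mathbf A^j$, with $n>2m$. Run these models side by side. A decision is a pair $(j,d)$, where $d$ is a decision for model $j$. The decision wires carry this pair, and only the utility of the chosen model is paid.

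Always choosing $j$, and following Lemma 3(i), earns $1$ and ignores $\mathbf A^j$. So no $\mathbf A^j$ has a response incentive.

Now let $\pi$ ignore $\mathbf W$. Fix $j$, the value of $\mathcal E^D$, and the exogenous values of the other models. This induces a policy for model $j$, which plays $d$ when $\pi$ chooses $(j,d)$, and a fixed decision otherwise. The induced policy ignores $\mathbf W$, and hence also $\mathbf A^j$. By Lemma 3(ii), the probability that $\pi$ chooses $j$ and earns $1$ is at most $2/n$. So $\mathbb E_\pi[\mathcal U]\le2m/n<1$, and $\mathbf W$ has a response incentive. ∎

*Proof of Theorem 5.*

**Soundness.** Response incentives pass to supersets by Lemma 1(a), and the empty set never has one. Minimal members are irreducible by Corollary 1.

**Completeness.** If $\mathcal W$ is empty, use constant utilities. Otherwise, for each minimal member $\mathbf W$, take the model just constructed for the sets $\mathbf W\setminus\{W\}$, where $W$ ranges over $\mathbf W$. By Lemma 3(iii), the nodes of $\mathbf X\setminus\mathbf W$ have one-element domains in this model. So a subset of $\mathbf X$ is ignored by some policy that always earns $1$ if and only if it does not contain $\mathbf W$.

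Run these models side by side. This time, let the decision have one component per model, and add the utilities. The optimal policies are those that always earn $1$ in every model.

If $\mathbf X'\subseteq\mathbf X$ contains no minimal member, we obtain an optimal policy that ignores $\mathbf X'$ by combining one such policy from each model. If $\mathbf X'$ contains a minimal member $\mathbf W$, no optimal policy ignores it. For otherwise, fixing $\mathcal E^D$ and the exogenous values of the other models would give a policy that ignores $\mathbf W$ and always earns $1$ in the model for $\mathbf W$. The subsets of $\mathbf X$ with a response incentive are therefore exactly the members of $\mathcal W$. ∎
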